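\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{optimization}[1]{\begin{tcolorbox}[colback=white,colframe=black,arc=0mm,title={#1},left=0pt,right=0pt,top=0pt,bottom=0pt]}{\end{tcolorbox}}
\newcommand{\Ch}{C_{\mathrm{hom}}}
\newcommand{\Cn}{C_{\mathrm{nc}}}
\newcommand{\Cf}{C_{\mathrm{FVO}}}
\newcommand{\Ca}{C_{\mathrm{all}}}
\newcommand{\te}{\tau_{\mathrm{eff}}}

\begin{document}

\title{Deliverable Capacity of Aggregated Response Units: Limits of Linear Splitting and an Optimal Non-Circulating Dispatch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
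In the UK's three dynamic frequency response services, an Aggregated Response Unit (ARU) follows a delivery requirement curve using assets of different speeds. We ask how large a contract it can deliver exactly along every frequency trajectory with a bounded Rate of Change of Frequency (RoCoF). Assets are modeled as first-order lags with power limits and no energy limits. Each baseline must leave enough room for the asset to return to it, as a centered baseline does. For all three services, we prove that no causal linear splitting of the required quantity delivers more than the sum of the stand-alone capacities. We then determine the exact capacity among dispatches in which no asset opposes the service, including those that know the future. It is attained by memoryless local curves, which form the optimal trajectory of a Frequency-Varying Optimization (FVO) problem with suitable costs. The best linear splitting leaves the ARU as slow as its average asset. These curves make it as fast as its fastest asset, which no dispatch can exceed, up to an error exponentially small in the inverse RoCoF bound. In a two-technology example, the required share of fast assets falls from 65\% to 8\%.
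\end{abstract}

\begin{IEEEkeywords}
Frequency-varying optimization, fast frequency response, aggregation, performance limits.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{L}{ow}-inertia power systems depend on reserves that act within a second or so. In the UK, the National Energy System Operator (NESO) procures Dynamic Regulation (DR), Dynamic Moderation (DM), and Dynamic Containment (DC). Each service specifies a curve that maps the frequency deviation to a percentage of the contracted quantity \cite{neso}. Several assets, typically Battery Energy Storage Systems (BESSs), may hold one contract as an Aggregated Response Unit (ARU).

Xu, Wan, and Parisio \cite{xu} cast the coordination of an ARU as a Frequency-Varying Optimization (FVO) problem, with the delivery curve as an equality constraint. Their Problem TOT-2 asks assets with first-order lags and bounded inputs to track the resulting optimal trajectory exactly. The contract and the costs are given, and the authors observe that input saturation can force a temporary departure from this trajectory.

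This paper studies a question that comes before the tracking problem: \emph{what is the largest contract that an ARU can deliver exactly, and does it exceed what its assets could deliver separately?} There are three difficulties:
\begin{itemize}
\item An asset ramps at most at its remaining headroom divided by its time constant. Delivering power therefore uses up the ability to deliver more, and NESO's curves are steepest next to full delivery.
\item The frequency can reverse at any moment, so a schedule designed for one event need not cope with another.
\item An upper bound has to cover entire classes of controllers, with arbitrary memory and communication.
\end{itemize}

The usual way to combine slow and fast assets is linear filtering. Dynamic participation factors are introduced for virtual power plants in \cite{bjork} and made adaptive in \cite{haberle}. In \cite{meng}, deliverability of hybrid storage is studied under a fixed low-pass split. In \cite{muller}, affine policies are optimized numerically and increase the reserve of groups that include energy-limited assets. In \cite{li}, the cost of allocating a signal causally is formalized as the price of causality. Realizability guarantees for fleets with power and energy limits are given in \cite{elsaadany}.

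Priority rules are known to be optimal in several one-directional problems. Stores are discharged in order of remaining duration in \cite{evans}, and generators are ramped in order of remaining ramp duration in \cite{zhang}. The closest result comes from petroleum engineering. Huseby and Haavardsson \cite{huseby} show that linearly declining reservoirs sustain a constant production rate longest when the most slowly declining one has priority. In our setting, this is a single ramp of constant slope with nondecreasing outputs, and the slowest-first order used below is theirs. To our knowledge, neither the capacity over all frequency trajectories nor the limit of linear splitting has been determined. Under a condition on the baselines (Assumption 2), our contributions are the following:
\begin{itemize}
\item For DR, DM, and DC, the best causal linear splitting delivers exactly the sum of the stand-alone capacities (Theorem 1). Filters of any order, time-varying or not, add no capacity to constant participation factors.
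\item We find the exact capacity of non-circulating dispatches, in which no asset opposes the service (Theorem 2). It is attained by memoryless local curves that solve an FVO problem. Within this class, memory, real-time coordination, and foresight add no capacity.
\item We compare these curves with unrestricted dispatches. The gap is exponentially small in the inverse RoCoF bound (Theorem 3). For two technologies with centered baselines and an explicit range of targets, the curves need at most twice the minimum share of fast assets, whereas linear splitting can need an arbitrarily large multiple of it (Theorem 4).
\end{itemize}

Section II introduces the model. Section III defines the capacities and treats linear splitting. Section IV constructs and analyzes the optimal curves. Section V gives numerical examples, Section VI concludes, and Section VII contains the remaining proofs.

\section{Preliminaries}
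\subsection{Notation and Asset Dynamics}
We write $[z]_+=\max\{z,0\}$. A dot denotes a time derivative, and a prime denotes the derivative of a curve. Relations involving derivatives hold almost everywhere.

The ARU has $n$ assets. As in \cite{xu}, the delivered quantity $x_i$ is measured from the operational baseline and obeys
\begin{align}\label{dyn}
\tau_i\dot x_i=r_i-x_i,\qquad r_i\in\Omega_i=[-q_i,p_i].
\end{align}
Here $r_i$ is a measurable input, and $p_i,q_i>0$ are the distances from the baseline to the upper and lower power limits. Baselines are fixed and the state of charge is omitted. We number the assets from slowest to fastest and write $P$ for the total headroom:
\begin{align}
\tau_1\geq\dots\geq\tau_n>0,\qquad P=\sum_{i=1}^np_i.\notag
\end{align}

\begin{lemma}
If (\ref{dyn}) holds and $x_i(0)=0$, then $-q_i<x_i(t)<p_i$ for all $t\geq0$. Moreover, for $0\leq s\leq t$,
\begin{align}\label{back}
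x_i(s)\geq p_i-(p_i-x_i(t))e^{(t-s)/\tau_i}.
\end{align}
\end{lemma}
\begin{proof}
By (\ref{dyn}), both $(p_i-x_i)e^{t/\tau_i}$ and $(q_i+x_i)e^{t/\tau_i}$ are nondecreasing.
\end{proof}

\subsection{Grid Frequency and Delivery Curves}
We treat the low-frequency side of a service. The high-frequency side follows by changing signs and exchanging $p_i$ and $q_i$. Let $\Delta\omega_0$ be the frequency deviation, $\omega_{db}$ the dead-band, and $\nu$ a bound on the Rate of Change of Frequency (RoCoF). Define
\begin{align}
w(t)=(-\Delta\omega_0(t)-\omega_{db})/\nu,\notag
\end{align}
which is measured in seconds. A trajectory $w$ is \emph{admissible} if it is 1-Lipschitz and $w(0)\leq0$. We call $w(t)=t$ the \emph{ramp}.

For a contract $c>0$, the required quantity is
\begin{align}
d(t)=c\,h(w(t)).\notag
\end{align}
The curve $h$ is continuous, piecewise linear, and nondecreasing. It vanishes exactly on $(-\infty,0]$ and equals $1$ on $[W,\infty)$. We denote its largest slope by $1/\theta$. For a given service, $\theta$ is proportional to $1/\nu$.

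\begin{assumption}
On $[0,W]$, the curve $h$ is convex and satisfies $h\leq\theta h'$.
\end{assumption}

All three services satisfy Assumption 1. Their dead-band is 0.015 Hz. DR is linear up to 0.2 Hz. DM reaches 5\% at 0.1 Hz and 100\% at 0.2 Hz, and DC reaches these levels at 0.2 Hz and 0.5 Hz \cite{neso,xu}. On the last piece of each curve, $\theta h'=1$. On the first piece of DM and DC, $h\leq0.05$, while $\theta h'$ is about $0.062$ and $0.085$, respectively.

\begin{assumption}
For every $i$, $q_i\geq\min\{p_i,\tau_iP/\theta\}$.
\end{assumption}

Assumption 2 leaves each asset enough room to follow a recovering frequency. It holds at every RoCoF for centered baselines ($q_i=p_i$), and for arbitrary baselines once $\nu$ is small enough.

\section{Deliverable Capacity}
\subsection{Problem Setup}
\begin{definition}
A dispatch assigns to each admissible $w$ a locally absolutely continuous trajectory $x$ with $x(0)=0$. It delivers $c$ if, for every admissible $w$,
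\begin{align}\label{deliver}
\sum_{i=1}^nx_i(t)=d(t),\qquad x_i+\tau_i\dot x_i\in\Omega_i\quad\forall i.
\end{align}
\end{definition}

A dispatch may depend on the whole of $w$, including its future. We distinguish three classes.

\begin{definition}
A dispatch is
\begin{enumerate}
\item homogeneous if, whenever two required quantities satisfy $\tilde d=\alpha d$ on $[0,t]$ with $\alpha>0$, the responses satisfy $\tilde x=\alpha x$ on $[0,t]$;
\item non-circulating if $x_i(t)\geq0$ for all $i$, $t$, and $w$;
\item an FVO dispatch if there are strongly convex costs $f_i:\mathbb R\to\mathbb R$, each minimized at $0$, such that $x(t)$ always minimizes $\sum_if_i(x_i)$ subject to $\sum_ix_i=d(t)$ and $x_i\in\Omega_i$.
\end{enumerate}
\end{definition}

Every causal linear map from $d$ to $x$ is homogeneous. This covers complementary filters, dynamic participation factors, and linear feedback between assets. In a non-circulating dispatch, no asset absorbs response that another supplies. The third class is Problem FVO-1 of \cite{xu} with frequency-independent costs of deviation, which we do not require to be smooth.

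Let $\Ch$, $\Cn$, and $\Cf$ be the suprema of the contracts delivered within these classes, and let $\Ca$ be the supremum over all dispatches.

\begin{remark}
Problem TOT-2 in \cite{xu} imposes the equality in (\ref{deliver}) only after an initial convergence period. This does not change our theorems, because every test trajectory below can wait in the dead-band until that period is over. A non-circulating ARU is then at its baselines, and the other upper bounds do not depend on the state at which the event starts. Market rules also tolerate some lag during an event. We keep the equality constraint of \cite{xu}, so our capacities refer to exact delivery.
\end{remark}

\subsection{Reformulation by Local Curves}
Choosing costs for FVO is equivalent to giving each asset its own delivery curve.

\begin{lemma}
Suppose that Assumption 2 holds. Let $\varphi_1,\dots,\varphi_n$ be nondecreasing Lipschitz functions on $[0,W]$ with
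\begin{align}\label{local}
\varphi_i(0)=0,\quad\varphi_i+\tau_i\varphi_i'\leq p_i,\quad\sum_{i=1}^n\varphi_i=ch,
\end{align}
extended by constants outside $[0,W]$. Then $x_i(t)=\varphi_i(w(t))$ is an FVO dispatch that delivers $c$. Conversely, every FVO dispatch that delivers $c$ has this form, and is therefore non-circulating.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

An asset acting alone must follow $x_i=ch(w)$. At the end of the ramp, its input approaches $c(1+\tau_i/\theta)$. Under Assumptions 1--2, its stand-alone capacity is thus
\begin{align}\label{alone}
c_i=\frac{p_i}{1+\tau_i/\theta}.
\end{align}

\subsection{Capacity of Linear Splitting}
One might expect to beat $\sum_ic_i$ by sending the fast component of $d$ to the fast assets. The next theorem rules this out.

\begin{theorem}
Suppose that Assumptions 1--2 hold. Then
\begin{align}
\Ch=\sum_{i=1}^nc_i,\notag
\end{align}
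and this value is attained by constant participation factors proportional to $c_i$.
\end{theorem}

\begin{proof}
The curves $\varphi_i=c_ih$ satisfy (\ref{local}) with $c=\sum_ic_i$, which proves attainment.

Now let a homogeneous dispatch deliver $c$. Put $g(s)=s/\theta$ for $0\leq s\leq\theta$ and $g(s)=e^{s/\theta-1}$ for $s\geq\theta$, so that $\dot g=\max\{1,g\}/\theta$. Choose $t_0\geq\theta$ with $\theta g(t_0)h'(0^+)\geq1$. For each $t\geq t_0$, define $w^t(s)\in[0,W]$ by
\begin{align}
h(w^t(s))=g(\min\{s,t\})/g(t).\notag
\end{align}
For $s<t$, Assumption 1 gives
\begin{align}
h'(w^t)\dot w^t=\max\left\{\frac1{\theta g(t)},\frac{h(w^t)}\theta\right\}\leq h'(w^t).\notag
\end{align}
Hence $w^t$ is admissible. Let $x^t$ be the response to it.

For $t'>t$, the required quantities of $w^{t'}$ and $w^t$ are proportional on $[0,t]$. By homogeneity, $g(t')x^{t'}=g(t)x^t$ there. Thus a single locally absolutely continuous function $z$ on $[0,\infty)$ equals $g(t)x^t$ on $[0,t]$ for every $t\geq t_0$. By (\ref{deliver}), $\sum_iz_i=cg$, and $z_i(s)+\tau_i\dot z_i(s)\leq p_ig(t)$ for almost every $s\leq t$. Letting $t$ decrease to $s$ through rational values gives
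\begin{align}\label{zineq}
z_i+\tau_i\dot z_i\leq p_ig\quad\text{on }[t_0,\infty).
\end{align}
The function $c_ig$ satisfies (\ref{zineq}) with equality. Therefore $(z_i-c_ig)e^{s/\tau_i}$ is nonincreasing on $[t_0,\infty)$, and $\limsup_{s\to\infty}z_i/g\leq c_i$. Summing over $i$ yields $c\leq\sum_ic_i$.
\end{proof}

\begin{remark}
The proof is a time-domain version of evaluating transfer functions at the right half-plane point $1/\theta$, a classical device for deriving performance limits \cite{seron}. It tolerates errors: if only $\sum_ix_i\geq d-\varepsilon c$ is required, it gives $(1-\varepsilon)c\leq\sum_ic_i$. The theorem does not cover splitters that contain saturations or rate limiters. It is also consistent with the use of filters against energy limits or non-minimum-phase dynamics \cite{bjork,muller}, which are absent from (\ref{dyn}).
\end{remark}

\begin{remark}
The case studies of \cite{xu} use costs $a_ix_i^2+bx_i$, where the common term $bx_i$ does not affect the minimizer. The shares are then constant until some asset reaches $p_i$, which Lemma 1 forbids. Such costs can thus be tracked for all admissible $w$ only if $c\leq\Ch$, and $a_i=1/c_i$ attains this bound.
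\end{remark}

\section{Algorithmic Design}
\subsection{Slowest-First Curves}
The slowest asset takes as much of the curve as it can follow, and passes the residual to the next one. Formally, set $R_0=ch$ on $[0,W]$, and for $j=1,\dots,n$ define
\begin{align}
\varphi_j'&=\min\{R_{j-1}',(p_j-\varphi_j)/\tau_j\},\quad\varphi_j(0)=0,\label{rec}\\
R_j&=R_{j-1}-\varphi_j.\label{res}
\end{align}
The right-hand side of (\ref{rec}) is Lipschitz in $\varphi_j$, so there is a unique solution, and it stays below $p_j$. By induction, all $\varphi_j$ and $R_j$ are nondecreasing and vanish at $0$. Hence these curves satisfy (\ref{local}) if and only if $R_n(W)=0$.

\begin{lemma}
Suppose that $h$ is convex on $[0,W]$. Let $s_j$ be the infimum of the $w\in[0,W)$ at which $R_{j-1}+\tau_jR_{j-1}'>p_j$, using right derivatives, or $s_j=W$ if there is none. Then $\varphi_j=R_{j-1}$ on $[0,s_j]$, and for $w\geq s_j$,
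\begin{align}\label{closed}
\varphi_j(w)=p_j-(p_j-R_{j-1}(s_j))e^{-(w-s_j)/\tau_j}.
\end{align}
Moreover, every $R_j$ is convex.
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

Each asset thus requires one search for the crossing point of a monotone function. Algorithm 1 summarizes the construction, which is carried out offline.

\begin{algorithm}[t]
\caption{Slowest-first curves for a contract $c$.}
\begin{algorithmic}[1]
\STATE Sort the assets by decreasing $\tau_i$ and set $R_0=ch$;
\FOR{$j=1,\dots,n$}
\STATE Find $s_j$ and form $\varphi_j$ as in Lemma 3;
\STATE Set $R_j=R_{j-1}-\varphi_j$;
\ENDFOR
\STATE Reject $c$ if $R_n(W)>0$; otherwise send $\varphi_i$ to asset $i$;
\end{algorithmic}
\end{algorithm}

The next lemma shows that the $j$ slowest assets cannot carry more than they do under (\ref{rec}). Part (b) extends the comparison in \cite{huseby} to a varying slope. Part (a) also allows assets to hand load back to one another.

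\begin{lemma}
Let $x$ be absolutely continuous on $[0,W]$, with $x(0)=0$ and $x_i+\tau_ix_i'\leq p_i$. Suppose that either
\begin{enumerate}
\item[(a)] $h$ is convex on $[0,W]$, all $x_i\geq0$, and $\sum_ix_i\leq ch$; or
\item[(b)] all $x_i$ are nondecreasing and $\sum_ix_i=ch$.
\end{enumerate}
Then $\sum_{i\leq j}x_i\leq\sum_{i\leq j}\varphi_i$ on $[0,W]$ for every $j$.
\end{lemma}

\begin{proof}
Let $E_j=\sum_{i\leq j}(\varphi_i-x_i)$ and $E_0=0$. Assume inductively that $E_i\geq0$ for $i<j$. Since $E_j(0)=0$, it suffices to show that $E_j'\geq0$ almost everywhere on $\{E_j<0\}$.

Where $R_j'>0$, we have $R_i'\geq R_j'>0$ for all $i\leq j$. The minimum in (\ref{rec}) is then attained by its second argument, so $\varphi_i'-x_i'\geq-(E_i-E_{i-1})/\tau_i$. Summation by parts and the ordering of the time constants give
\begin{align}
E_j'\geq-\frac{E_j}{\tau_j}+\sum_{i<j}\left(\frac1{\tau_{i+1}}-\frac1{\tau_i}\right)E_i\geq-\frac{E_j}{\tau_j}.\notag
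\end{align}

Now consider a point where $R_j'=0$. In case (a), $R_j$ is convex and nondecreasing, so it vanishes there. Then $E_j=ch-\sum_{i\leq j}x_i\geq0$. In case (b), $E_j'=ch'-\sum_{i\leq j}x_i'=\sum_{i>j}x_i'\geq0$.
\end{proof}

\subsection{Exact Non-Circulating Capacity}
Let $y_i$ be the headroom that asset $i$ retains at full delivery. Inequality (\ref{back}) suggests the following convex program in $n$ variables.

\begin{optimization}{Problem: CAP}
\begin{align}
&C^\star=\max_{0\leq y_i\leq p_i}\ c,\quad\text{where }c=P-\sum_{i=1}^ny_i,\notag\\
&\text{s.t. }\sum_{i=1}^n\left[p_i-y_ie^{(W-w)/\tau_i}\right]_+\leq c\,h(w)\notag
\end{align}
for all $w\in[0,W]$.
\end{optimization}

The feasible set is compact and contains $y=p$, so the maximum exists.

\begin{theorem}
Suppose that Assumptions 1--2 hold. For $c>0$, the following are equivalent:
\begin{enumerate}
\item[(i)] a non-circulating dispatch delivers $c$;
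\item[(ii)] Problem CAP has a feasible point of value $c$;
\item[(iii)] Algorithm 1 gives $R_n(W)=0$;
\item[(iv)] an FVO dispatch delivers $c$.
\end{enumerate}
They hold exactly when $c\leq C^\star$. In particular, $\Cn=\Cf=C^\star$, and the slowest-first curves attain this value.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): Let $x$ be the response to the ramp, and put $y_i=p_i-x_i(W)\in[0,p_i]$. Then $P-\sum_iy_i=c$. By (\ref{back}) and $x_i\geq0$,
\begin{align}
x_i(w)\geq m_i(w):=\left[p_i-y_ie^{(W-w)/\tau_i}\right]_+.\notag
\end{align}
Summing over $i$ gives the constraint of Problem CAP.

(ii)$\Rightarrow$(iii): Define $m_i$ as above from a feasible $y$. Then $m_i\geq0$, $m_i+\tau_im_i'\leq p_i$, and $\sum_im_i\leq ch$. The last inequality forces $m(0)=0$. Lemma 4(a) gives $\sum_i\varphi_i(W)\geq\sum_im_i(W)=c$, so $R_n(W)=0$.

The implications (iii)$\Rightarrow$(iv)$\Rightarrow$(i) follow from Lemma 2. Finally, multiplying a dispatch by a constant in $(0,1)$ shows that (i) persists when $c$ decreases.
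\end{proof}

Stacking several services can produce a nonconvex curve. The recursion remains optimal among FVO dispatches in that case.

\begin{corollary}
Suppose that Assumption 2 holds, but not necessarily Assumption 1. An FVO dispatch delivers $c$ if and only if (\ref{rec})--(\ref{res}) give $R_n(W)=0$.
\end{corollary}
\begin{proof}
Sufficiency follows from Lemma 2. For necessity, apply Lemma 4(b) with $j=n$ to the curves supplied by the converse part of Lemma 2.
\end{proof}

\begin{remark}
For $c<C^\star$, the curves can be reached in fixed time without measuring the RoCoF. Let $\gamma=c/C^\star$ and $x_i^\star=\gamma\varphi_i(w)$, with $\varphi_i$ computed for $C^\star$. Then $x_i^\star+\tau_i\dot x_i^\star\in\gamma\Omega_i$. Apply the relay $r_i=p_i$ if $x_i<x_i^\star$ and $r_i=-q_i$ if $x_i>x_i^\star$, in the sense of Filippov. While $e_i=|x_i-x_i^\star|$ is positive, $\tau_i\dot e_i\leq-e_i-(1-\gamma)\min\{p_i,q_i\}$. From any initial state in $\Omega_i$, the error is therefore zero after at most
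\begin{align}\label{reach}
\tau_i\ln\left(1+\frac{p_i+q_i}{(1-\gamma)\min\{p_i,q_i\}}\right).
\end{align}
\end{remark}

\subsection{Comparison With Unrestricted Dispatches}
In view of (\ref{alone}), define the \emph{effective time constant} of a contract by
\begin{align}
c=\frac{P}{1+\te(c)/\theta}.\notag
\end{align}
A single asset with headroom $P$ would need this time constant to have capacity $c$. Let $\eta_m=\sum_{i\geq m}p_i/P$ be the share of headroom held by assets $m,\dots,n$.

\begin{lemma}
Suppose that Assumptions 1--2 hold. Fix $m$ and $v\in(0,\theta]$, and let $\tau=\tau_m+(\tau_1-\tau_m)e^{-v/\tau_1}$. If
\begin{align}\label{share}
\eta_m(\theta+\tau)\geq v-\tau_1+\tau,
\end{align}
then $\te(C^\star)\leq\tau$.
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

\begin{theorem}
Suppose that Assumptions 1--2 hold. Then
\begin{align}\label{mean}
\te(\Ch)=\frac{\sum_ic_i\tau_i}{\sum_ic_i},
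\end{align}
whereas, for every $m$,
\begin{align}
\tau_n&\leq\te(\Ca)\leq\te(C^\star)\notag\\
&\leq\tau_m+(\tau_1-\tau_m)e^{-\eta_m\theta/\tau_1}.\label{sandwich}
\end{align}
\end{theorem}

\begin{proof}
By (\ref{alone}), $p_i-c_i=c_i\tau_i/\theta$. Summing and using Theorem 1 gives (\ref{mean}).

Let any dispatch deliver $c$, let $x$ be its response to the ramp, and put $y_i=p_i-x_i(W)>0$. On the last piece of $h$, we have $c/\theta=\sum_i\dot x_i\leq\sum_i(p_i-x_i)/\tau_i$. Letting $t\uparrow W$ gives
\begin{align}\label{term}
\sum_{i=1}^ny_i=P-c,\qquad\sum_{i=1}^n\frac{y_i}{\tau_i}\geq\frac c\theta.
\end{align}
Hence $P-c\geq c\tau_n/\theta$, which is the first inequality in (\ref{sandwich}). The second holds because $C^\star\leq\Ca$. The third is Lemma 5 with $v=\eta_m\theta$, for which (\ref{share}) holds since $0<\tau\leq\tau_1$.
\end{proof}

Take $m=n$ and let $\nu\to0$, so that Assumption 2 eventually holds for any baselines. Then $\te(C^\star)$ and $\te(\Ca)$ both tend to $\tau_n$, exponentially fast in $1/\nu$. In contrast, $\te(\Ch)$ tends to the mean $\sum_ip_i\tau_i/P$.

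We next ask how much of the faster of two technologies is needed to reach a target $\tau$. Let $L\leq\theta$ be the length of the last piece of $h$ in $[0,W]$. It equals $\theta$ for DR and $0.95\,\theta$ for DM and DC.

\begin{theorem}
Suppose that Assumption 1 holds, $n=2$, and $q_i=p_i$. Let $\tau_2<\tau<\tau_1$ and assume that
\begin{align}
v:=\tau_1\ln\frac{\tau_1-\tau_2}{\tau-\tau_2}\leq L.\notag
\end{align}
Put $c=P/(1+\tau/\theta)$ and
\begin{align}
\eta_{\mathrm{hom}}=\frac{(\tau_1-\tau)(\theta+\tau_2)}{(\tau_1-\tau_2)(\theta+\tau)},\quad\eta^\star=\frac{v-\tau_1+\tau}{\theta+\tau}.\notag
\end{align}
A homogeneous dispatch delivers $c$ if and only if $\eta_2\geq\eta_{\mathrm{hom}}$. A non-circulating dispatch delivers $c$ if and only if $\eta_2\geq\eta^\star$. No dispatch delivers $c$ if $\eta_2<\eta^\star/2$. Moreover, $\eta_{\mathrm{hom}}/\eta^\star\to1+\theta/\tau_2$ as $\tau\uparrow\tau_1$.
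\end{theorem}

\begin{proof}
By Theorem 1, a homogeneous dispatch delivers $c$ exactly when
\begin{align}
\frac{1-\eta_2}{\theta+\tau_1}+\frac{\eta_2}{\theta+\tau_2}\geq\frac1{\theta+\tau},\notag
\end{align}
that is, when $\eta_2\geq\eta_{\mathrm{hom}}$. If $\eta_2\geq\eta^\star$, Lemma 5 with $m=2$ gives $c\leq C^\star$.

Now let any dispatch deliver $c$, and consider the ramp. With $k=c/\theta$, (\ref{term}) reads $y_1+y_2=k\tau$ and $y_1/\tau_1+y_2/\tau_2\geq k$. Eliminating $y_2$ gives
\begin{align}
y_1\leq k\tau_1\frac{\tau-\tau_2}{\tau_1-\tau_2}=k\tau_1e^{-v/\tau_1}.\notag
\end{align}
By (\ref{back}), $x_1(W-v)\geq p_1-k\tau_1$. Since $v\leq L$, the required quantity at time $W-v$ is $c-kv=P-k\tau-kv$. Therefore
\begin{align}
x_2(W-v)\leq p_2-k(v-\tau_1+\tau)=(\eta_2-\eta^\star)P.\notag
\end{align}
A non-circulating dispatch has $x_2\geq0$, so $\eta_2\geq\eta^\star$. Every dispatch has $x_2\geq-\eta_2P$, so $2\eta_2\geq\eta^\star$.

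Finally, with $\delta=\tau_1-\tau$, we have $v-\delta=\delta\tau_2/(\tau_1-\tau_2)+O(\delta^2)$. This gives the limit.
\end{proof}

\section{Case Studies}
The values below are evaluations of the preceding formulas, without a grid simulation. We take the low-frequency side of DR with $\nu=0.125$ Hz/s, so that $\theta=W=1.48$ s.

\subsection{Case Study: Six BESSs}
Consider the ARU of \cite[Table I]{xu}, with each lower power limit taken as the negative of the upper one. From slowest to fastest,
\begin{align}
\tau&=(200,160,150,120,80,50)\text{ ms},\notag\\
p&=(21.6,6.0,1.3,11.3,17.7,3.5)\text{ MW},\notag\\
q&=(13.0,9.4,14.7,7.3,12.3,14.1)\text{ MW}.\notag
\end{align}
Here $P=61.4$ MW. Assumption 2 holds on the low-frequency side, though not on the high-frequency side.

\begin{table}[h]
\centering
\caption{Largest contract delivered exactly.}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Dispatch}&$c$ (MW)&$P-c$ (MW)&$\te$ (ms)\\
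\hline
FVO, costs of \cite{xu}&11.9&49.5&--\\
Best linear splitting&56.3&5.1&135\\
Slowest-first curves&59.1&2.3&58\\
Bound for all dispatches&59.4&2.0&50\\
\hline
\end{tabular}
\end{table}

Table I lists the capacities. The costs of \cite{xu} assign 9.9\% of the response to the asset with 1.3 MW of headroom. Above 11.9 MW, some admissible trajectory saturates its input, which is the situation in which \cite{xu} allows transient suboptimality. The slowest-first curves cut the uncontracted headroom by more than half relative to the best linear splitting. They come within 0.6\% of the bound for all dispatches. For the 50 MW contract used in \cite{xu}, the reaching time (\ref{reach}) is below 0.7 s for every asset.

\subsection{Case Study: Sizing the Fast Technology}
Let $\tau_1=200$ ms and $\tau_2=50$ ms, with centered baselines. Table II gives the thresholds of Theorem 4. To reach an effective time constant of 100 ms, linear splitting needs 64.6\% of the headroom to be fast. The slowest-first curves need 7.6\%.

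\begin{table}[h]
\centering
\caption{Required share of the fast technology (\%).}
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Target} $\tau$ (ms)&180&150&100&75\\
\hline
Best linear splitting&12.3&31.3&64.6&82.0\\
Slowest-first curves&0.52&1.91&7.58&15.0\\
Bound for all dispatches&0.26&0.95&3.79&7.50\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
For first-order assets with power limits and sufficient room to return to their baselines, we have determined how large a DR, DM, or DC contract can be delivered exactly by linear splitting and by non-circulating dispatch. Linear splitting gains no capacity from aggregation. Slowest-first curves are optimal among non-circulating dispatches and fit within FVO through a choice of costs. For dispatches that circulate power, Theorems 3 and 4 give bounds, and the exact capacity remains open. Baselines that violate Assumption 2, energy limits, and measurement delays are also left for future work.

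\section{Appendix}
\subsection{Proof of Lemma 2}
\textbf{Delivery:} By (\ref{local}), $0\leq\varphi_i\leq p_i$, so $c\leq P$. Since the curves are nondecreasing and sum to $ch$,
\begin{align}
0\leq\varphi_i'\leq\min\{(p_i-\varphi_i)/\tau_i,\ P/\theta\}.\notag
\end{align}
The right-hand side is continuous and $w$ is 1-Lipschitz. Hence $x_i=\varphi_i(w)$ is Lipschitz, with $\tau_i|\dot x_i|\leq\min\{p_i-x_i,\tau_iP/\theta\}$. This gives $x_i+\tau_i\dot x_i\leq p_i$. Together with $x_i\geq0$ and Assumption 2, it also gives $x_i+\tau_i\dot x_i\geq-q_i$.

\textbf{Costs:} We use the familiar correspondence between response curves and inverse marginal costs; see, \textit{e.g.}, \cite{dorfler}. Each increment of $\varphi_i$ is at most that of $ch$. Thus $\varphi_i=\psi_i(ch)$ for a nondecreasing 1-Lipschitz function $\psi_i$ on $[0,c]$ with $\psi_i(0)=0$. Extend $\psi_i$ continuously to $\mathbb R$ with slope one, and define
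\begin{align}
\mu_i(z)=\min\{\lambda:\psi_i(\lambda)=z\},\quad f_i(x)=\int_0^x\mu_i(z)\,dz.\notag
\end{align}
The function $\mu_i(z)-z$ is nondecreasing, so $f_i$ is strongly convex. We have $\mu_i(z)<\lambda$ for $z<\psi_i(\lambda)$ and $\mu_i(z)>\lambda$ for $z>\psi_i(\lambda)$. Hence $\psi_i(\lambda)$ is the unique minimizer of $f_i(x)-\lambda x$. Taking $\lambda=0$ shows that $f_i$ is minimized at $0$. Taking $\lambda=d\in[0,c]$ shows that $(\psi_i(d))_i$ minimizes $\sum_if_i$ among all points with sum $d$. This point lies in $\prod_i\Omega_i$, so the dispatch is an FVO dispatch.

\textbf{Converse:} Let $x$ and $\tilde x$ be the minimizers for $d<\tilde d$ in $[0,c]$. Suppose that $x_i>\tilde x_i$ for some $i$. Then $x_j<\tilde x_j$ for some $j$. Move a small amount from $i$ to $j$ in $x$, and the same amount from $j$ to $i$ in $\tilde x$. Both points remain feasible, and strict convexity lowers the sum of their costs, a contradiction. The minimizer $\psi(d)$ is therefore nondecreasing in each component. Its components sum to $d$, so they are 1-Lipschitz, and $\psi(0)=0$. Put $\varphi_i=\psi_i(ch)$. Applying (\ref{deliver}) to the ramp gives (\ref{local}).\hfill$\square$

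\subsection{Proof of Lemma 3}
Assume inductively that $R=R_{j-1}$ is convex. On $[0,s_j)$, we have $R'\leq(p_j-R)/\tau_j$, so $\varphi_j=R$ solves (\ref{rec}). Also $R(s_j)\leq p_j$, by continuity or because $R(0)=0$. If $s_j=W$, then $R_j=0$ and we are done.

Otherwise, right-continuity of $R'$ gives $R'(s_j)\geq(p_j-R(s_j))/\tau_j$. The derivative of (\ref{closed}) equals $(p_j-\varphi_j)/\tau_j$. It is nonincreasing and starts no higher than $R'(s_j)$, while $R'$ is nondecreasing. Hence (\ref{closed}) solves (\ref{rec}) on $[s_j,W]$. The derivative $R_j'$ is zero before $s_j$, and nonnegative and nondecreasing afterwards, so $R_j$ is convex.\hfill$\square$

\subsection{Proof of Lemma 5}
We treat assets $i<m$ as one slow group and the others as one fast group. Put
\begin{align}
k=\frac P{\theta+\tau},\quad S=(1-\eta_m)P,\quad s=[S/k-\tau_1]_+.\notag
\end{align}
Then $0\leq S-ks\leq k\tau_1$. By (\ref{share}) and $v\leq\theta$, we also have $s\leq\theta-v$. On $[0,\theta]$, define
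\begin{align}
A(z)=\begin{cases}kz,&z\leq s,\\S-(S-ks)e^{-(z-s)/\tau_1},&z\geq s,\end{cases}\notag
\end{align}
and $B(z)=kz-A(z)$. The function $A$ is concave, with $0\leq A'\leq k$ and $A+\tau_1A'\leq S$. Thus $B$ is convex and nondecreasing, and $B+\tau_mB'$ is largest at $z=\theta$. At that point, $A=S-\tau_1A'$ and $A'\leq ke^{-v/\tau_1}$. Therefore
\begin{align}
B+\tau_mB'&\leq k(\theta+\tau_m)-S+k(\tau_1-\tau_m)e^{-v/\tau_1}\notag\\
&=k(\theta+\tau)-S=\eta_mP.\notag
\end{align}
Now set
\begin{align}
\varphi_i(w)=\begin{cases}p_iA(\theta h(w))/S,&i<m,\\p_iB(\theta h(w))/(\eta_mP),&i\geq m.\end{cases}\notag
\end{align}
We have $0\leq\theta h'\leq1$, $\tau_i\leq\tau_1$ for $i<m$, and $\tau_i\leq\tau_m$ for $i\geq m$. These curves are thus nondecreasing and satisfy (\ref{local}) with $c=k\theta$. By Lemma 2 and Theorem 2, $C^\star\geq k\theta=P/(1+\tau/\theta)$.\hfill$\square$

\end{document}
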